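\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\vol}{\operatorname{vol}}
\begin{document}

\title{Near-Optimal Decay Rate of Deterministic Discrete-Time Extremum Seeking with an Arbitrarily Time-Varying Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For an $n$-dimensional quadratic map with unknown extremum value, we study discrete-time extremum seeking (ES) when the Hessian varies arbitrarily in time within a relative distance $\kappa<1$ of a known multiple of the identity. The classical gradient-based scheme with a small step tolerates only $\kappa$ of the order of $1/\sqrt n$. Beyond this margin, for $n\kappa^2\ge32$, we show that the best worst-case exponential decay rate over all deterministic algorithms is $(1-\kappa^2)^{n/2}/(n\kappa)^2$, up to logarithmic factors. For fixed $\kappa$, the two bounds differ by a factor $\mathrm{O}(\ln n)$. The rate is attained with two-point dithers and signs of output differences, and the analysis rests on the isodiametric inequality. The converse follows from a density bound for coverings of a spherical shell by balls. Rates are counted per measurement, with no restriction on computation.
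\end{abstract}

\begin{IEEEkeywords}
Extremum seeking, Time-varying Hessian, Decay rate, Fundamental limitations.
\end{IEEEkeywords}

\section{Introduction}

ES steers the input of an unknown map to its extremum point by using output measurements alone. Its guarantees should therefore hold over a wide range of maps, and in particular over a wide range of curvatures.

Stability of ES was established by averaging in \cite{kw}, and for discrete-time systems in \cite{ckal}. In \cite{zf}, Zhu and Fridman obtained quantitative conditions for quadratic maps through a time-delay approach. In \cite{yf}, Yang and Fridman extended that approach to $n$ inputs, to discrete time and to large uncertainty in the Hessian. Recently, Jbara et al.\ \cite{jfy} achieved exponential convergence to the extremum point under unknown time-varying delays. The theorems of \cite{yf,jfy} concern a constant Hessian. However, the uncertain scalar examples of \cite{yf} are simulated, successfully, with $H=4.75+3.15\sin t$ and $H=2+\sin k$. It is also observed there that the certified discrete-time decay rate cannot be improved by retuning the gain. This leads to our question: \emph{how fast can ES converge if the Hessian may move arbitrarily within its known bounds?}

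The closest results that we know of come from optimization and learning. In \cite{munos}, Munos proved exponential convergence of a partition-based search for a class that includes functions lying between two quadratics. In \cite{mn}, Moran and Nesterova studied localization from inexact distances, and noted that grid refinement converges exponentially when the error is multiplicative. For Hessian bounds $H_m$ and $H_M$, that argument needs grids of at least $(H_M/H_m)^{n/2}$ points. In \cite{sv,rl}, superpolynomial lower bounds for convex optimization with erroneous values were obtained by hiding the minimizer behind an uninformative function. These works do not determine the exponential dependence of our rate on $n$.

In this paper, we determine both the exponential and the polynomial dependence. Let
\begin{equation}\label{beta}
\kappa=\frac{H_M-H_m}{H_M+H_m},\qquad
\beta=\frac1{\sqrt{1-\kappa^2}}=\frac{H_m+H_M}{2\sqrt{H_mH_M}},
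\end{equation}
so that $\beta^2$ is the Kantorovich constant. First, we show that the classical scheme with a small step can keep the error bounded if $n\kappa^2<1/2$, and is defeated by a periodic Hessian if $n\kappa^2>2$. Second, for $n\kappa^2\ge1$ we construct an algorithm that divides its error bound by three every $n^2\kappa^2\beta^n$ measurements, up to constant and logarithmic factors. Third, for $n\kappa^2\ge32$ and an unknown extremum value, we prove that every deterministic algorithm has a time constant of at least this order, without the logarithms. The new ingredients are a lemma on splitting a finite set by two distant congruent balls, and a covering bound for balls whose radii are proportional to their distance from the origin.

Section \ref{sec2} treats the classical scheme, and Section \ref{sec3} treats arbitrary algorithms. Each gives the theory first and examples afterwards. Conclusions are drawn in Section \ref{sec4}, and the longer proofs are in the Appendix.

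\textbf{Notation:} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm and $\#F$ for the cardinality of $F$. The closed ball with center $c$ and radius $s$ is $B(c,s)$, and $v_n=\vol B(0,1)$. The unit sphere has area $nv_n$.

\section{Classical ES}\label{sec2}

\subsection{The Margin of Time-Varying Uncertainty}

Consider the map
\begin{equation}\label{map}
y(k)=Q^*+\tfrac12[\theta(k)-\theta^*]\T H(k)[\theta(k)-\theta^*],\quad k=0,1,\ldots,
\end{equation}
with input $\theta(k)\in\mathbf R^n$ and measured output $y(k)\in\mathbf R$. We assume the following.

\textbf{A1} The point $\theta^*$ is unknown, and $|\theta^*|\le\sigma_0$ for a known $\sigma_0>0$.

\textbf{A2} The value $Q^*$ is unknown, and $|Q^*|\le Q_M^*$ for a known $Q_M^*>0$.

\textbf{A3} The symmetric matrices $H(k)$ are unknown, and $\|H(k)-hI_n\|\le\kappa h$ for known $h>0$ and $\kappa\in(0,1)$.

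Thus $H_mI_n\le H(k)\le H_MI_n$ with $H_m=(1-\kappa)h$ and $H_M=(1+\kappa)h$, in agreement with (\ref{beta}). The classical algorithm analyzed in \cite{yf} is
\begin{equation}\label{classical}
\theta(k)=\hat\theta(k)+S(k),\qquad
\hat\theta(k+1)=\hat\theta(k)+\varepsilon LM(k)y(k),
\end{equation}
where $L=\mathrm{diag}\{l_1,\ldots,l_n\}$ and
\[
S_i(k)=a_is_i(k),\quad M_i(k)=\frac{2}{a_i}s_i(k),\quad s_i(k)=\sin\frac{2\pi\alpha_ik}{T}.
\]
Here $l_i<0$, $a_i>0$, $T$ is an integer, and the $\alpha_i$ are distinct integers in $(0,T/2)$. The estimation error is $\tilde\theta(k)=\hat\theta(k)-\theta^*$.

\begin{theorem}\label{th1}
Let \textbf{A2}--\textbf{A3} hold, and consider (\ref{map}), (\ref{classical}).

(i) Let $n\kappa^2<1/2$, $a_i=a$ and $l_i=l$ for all $i$. There is $\varepsilon^*>0$ such that, for all $\varepsilon\in(0,\varepsilon^*]$ and all admissible $Q^*$ and $H(\cdot)$, the condition $|\tilde\theta(0)|\le a\sqrt n$ implies $|\tilde\theta(k)|\le2a\sqrt n$ for all $k$.

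(ii) Let $n\kappa^2>2$. For any $a_i,l_i,\alpha_i,T$ there is an admissible $T$-periodic $H(\cdot)$ with the following property. For every $\sigma>0$ and all sufficiently small $\varepsilon>0$, no solution satisfies $|\tilde\theta(k)|\le\sigma$ for all $k$.
\end{theorem}

\begin{proof}
See Appendix A1.
\end{proof}

\begin{remark}
It is known that a disturbance in resonance with the dither causes a drift (see, e.g., \cite{sd}). Here the drift in one channel is fed by the dither power of all $n$ channels, which is why the margin shrinks with $n$.
\end{remark}

\subsection{Examples}

Table \ref{tab1} lists four Hessian ranges from the examples of \cite{yf}. The range $[1,3]$, simulated there with $H=2+\sin k$ and $n=1$, contains a periodic Hessian that defeats (\ref{classical}) once $n\ge9$. This does not contradict the theorems of \cite{yf}, in which the Hessian is constant.

\begin{table}[h]
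\caption{Hessian ranges from \cite{yf}}\label{tab1}
\centering
\begin{tabular}{|c|c|c|c|c|}\hline
$[H_m,H_M]$ & $\kappa$ & Theorem \ref{th1}(ii) applies for & $\beta$ & $\sqrt{H_M/H_m}$\\\hline
$[1.9,2.1]$ & 0.05 & $n\ge801$ & 1.001 & 1.051\\\hline
$[1,3]$ & 0.5 & $n\ge9$ & 1.155 & 1.732\\\hline
$[0.8,3.2]$ & 0.6 & $n\ge6$ & 1.25 & 2\\\hline
$[1.6,7.9]$ & 0.663 & $n\ge5$ & 1.336 & 2.222\\\hline
\end{tabular}
\end{table}

\section{Near-Optimal ES}\label{sec3}

\subsection{A Geometric Approach to ES}

By a \emph{deterministic algorithm} we mean any rule that computes $\theta(k)$ and $\hat\theta(k)$ from $y(0),\ldots,y(k-1)$ and the known constants. It has \emph{decay rate} $\delta>0$ if there is a constant $C>0$ such that
\begin{equation}\label{rate}
|\hat\theta(k)-\theta^*|\le C\e^{-\delta k},\quad k\ge0,
\end{equation}
for all $\theta^*$, $Q^*$ and $H(\cdot)$ satisfying \textbf{A1}--\textbf{A3}. Let $\delta^*$ be the supremum of the decay rates of all deterministic algorithms.

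We start from what two measurements can reveal.

\begin{lemma}\label{lem1}
Let $|c_+-c_-|>2\beta s$. Put $\bar c=(c_++c_-)/2$ and $d=(c_+-c_-)/2$, and let $y_\pm$ be the outputs for the inputs $\bar c\pm\kappa d$. If $y_+\ge y_-$, then $\theta^*\notin B(c_+,s)$. Otherwise $\theta^*\notin B(c_-,s)$.
\end{lemma}

\begin{proof}
With $x=\theta^*-\bar c$, assumption \textbf{A3} gives
\[
y_+-y_-\le\frac h2\big[(1+\kappa)|x-\kappa d|^2-(1-\kappa)|x+\kappa d|^2\big]
=h\kappa\Big(|\theta^*-c_+|^2-\frac{|d|^2}{\beta^2}\Big).
\]
This is negative if $\theta^*\in B(c_+,s)$. The other case is symmetric.
\end{proof}

We call this pair of measurements a \emph{test} of $c_\pm$ with radius $s$, and say that it \emph{rejects} the center of the excluded ball. A test makes progress for either outcome if both balls contain many candidates for $\theta^*$. To find such balls, set
\begin{equation}\label{par}
s_0=\frac1{18\beta},\quad \bar s=\frac2{\kappa^2},\quad b=\beta\Big(1+\frac1n\Big),\quad
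\Lambda=\ln\frac{2\bar s}{s_0}=\ln\frac{72\beta}{\kappa^2},\quad
p=\frac{10^{-7}}{n\kappa^2\beta^n\Lambda}.
\end{equation}
Given a finite nonempty set $F$, call a closed ball \emph{heavy} if it contains at least $p\,\#F$ points of $F$.

\begin{lemma}\label{lem2}
Let $n\kappa^2\ge1$, and let $F\subset B(0,1)$ be finite and nonempty. Then at least one of the following holds:

(a) some ball $B(c,s_0)$ is heavy;

(b) there are heavy balls $B(c_\pm,s)$ with $s\in[s_0,2\bar s]$ and $|c_+-c_-|>2bs$.
\end{lemma}

\begin{proof}
See Appendix A2.
\end{proof}

The algorithm starts from $\hat\theta=0$ and works in stages $j=0,1,\ldots$. At the start of stage $j$ it is known that $\theta^*\in B(\hat\theta,3^{-j}\sigma_0)$. We describe the stage in coordinates in which this ball is $B(0,1)$, and put $\eta=s_0/n$. All choices are made by a fixed rule.

\begin{enumerate}
\item Let $F$ be a maximal subset of $B(0,1)$ with mutual distances greater than $\eta$. Let $\mathcal L$ be an empty list.
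\item While $F$ is nonempty, apply Lemma \ref{lem2}. In case (a), append $c$ to $\mathcal L$ and delete the points of $B(c,s_0)$ from $F$. Otherwise, test $c_\pm$ with radius $s+\eta$ and, for the rejected center $c$, delete the points of $B(c,s)$ from $F$.
\item While two points of $\mathcal L$ are more than $4\beta s_0$ apart, test them with radius $2s_0$ and delete the rejected one. Then take a remaining point as the estimate for the next stage.
\end{enumerate}

\begin{theorem}\label{th2}
Let \textbf{A1}--\textbf{A3} hold and $n\kappa^2\ge1$. Each stage uses at most
\[
N=\big\lceil 2\cdot10^7\,n^2\kappa^2\beta^n\Lambda\ln(54n\beta)\big\rceil
\]
measurements. If each stage is padded to length $N$ with the input $\theta=\hat\theta$, then for all $k\ge0$,
\begin{equation}\label{conv}
|\hat\theta(k)-\theta^*|\le3^{-\lfloor k/N\rfloor}\sigma_0,\qquad
|\theta(k)-\theta^*|\le6\kappa^{-2}\,3^{-\lfloor k/N\rfloor}\sigma_0.
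\end{equation}
In particular, $1/\delta^*\le N$.
\end{theorem}

\begin{proof}
See Appendix A2.
\end{proof}

\begin{remark}
Discarding a fixed fraction of the candidates at each step is the usual principle of generalized binary search. Comparisons between two separated groups of large mass were used in \cite{la}, for a stochastic feedback model and with a factor $(14n)^n$ in the number of queries. What Lemma \ref{lem2} adds is the value of $p$.
\end{remark}

For the converse we hide the extremum point, following the idea of \cite{sv,rl}. Let $h_0=(1-\kappa^2)h$, the harmonic mean of $H_m$ and $H_M$, and consider the admissible map
\[
Q_0(\theta)=\tfrac12h_0|\theta|^2 .
\]
The output $Q_0(\theta)$ is also compatible with $\theta^*=x$ and $Q^*=-h_0|x|^2/2$, provided that
\begin{equation}\label{compat}
H_m|\theta-x|^2\le h_0(|\theta|^2+|x|^2)\le H_M|\theta-x|^2 .
\end{equation}
Condition (\ref{compat}) is equivalent to $2|\theta\T x|\le\kappa(|\theta|^2+|x|^2)$. It therefore fails exactly when $x\in D(\theta/\kappa)\cup D(-\theta/\kappa)$, where
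\begin{equation}\label{D}
D(c)=\{x:|x|^2-2c\T x+\kappa^2|c|^2<0\}=\{x:|x-c|<|c|/\beta\}.
\end{equation}
To locate the origin, an algorithm must thus cover a shell around it by balls of this form, at most two per measurement.

\begin{lemma}\label{lem3}
Let $m$ balls $D(c_j)$ cover $\{x:R_0\le|x|\le R_1\}$, where $0<R_0<R_1$. Then
\begin{equation}\label{cov1}
m\ge n\kappa^2\beta^n\ln(R_1/R_0).
\end{equation}
If $n\kappa^2\ge32$, then also
\begin{equation}\label{cov2}
m\ge\frac{n^2\kappa^2\beta^n}{4\e^8}\ln(R_1/R_0)-C_0,
\end{equation}
where $C_0$ depends only on $n$ and $\kappa$.
\end{lemma}

\begin{proof}
See Appendix A3.
\end{proof}

\begin{theorem}\label{th3}
Under \textbf{A1}--\textbf{A3}, we have $1/\delta^*\ge n\kappa^2\beta^n/2$. If $n\kappa^2\ge32$, then also
\[
1/\delta^*\ge\frac{n^2\kappa^2\beta^n}{8\e^8}.
\]
Both bounds remain valid if every $H(k)$ is known to be a multiple of $I_n$.
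\end{theorem}

\begin{proof}
See Appendix A3.
\end{proof}

Theorems \ref{th2} and \ref{th3} together give our main result.

\begin{corollary}\label{cor1}
There are absolute constants $C_1,C_2>0$ such that, under \textbf{A1}--\textbf{A3} with $n\kappa^2\ge32$,
\begin{equation}\label{main}
C_1\,n^2\kappa^2\beta^n\le\frac1{\delta^*}\le
C_2\,n^2\kappa^2\beta^n\,\ln\frac{2\beta}{\kappa}\,\ln(n\beta).
\end{equation}
For fixed $\kappa$, this determines $\delta^*$ up to a factor $\mathrm O(\ln n)$. For $\kappa^2=A(\ln n)/n$ with fixed $A>0$, it gives $1/\delta^*=n^{1+A/2+o(1)}$ as $n\to\infty$.
\end{corollary}

\begin{remark}
The extra factor $n$ in (\ref{cov2}) is an analogue of the Coxeter--Few--Rogers bound \cite{cfr} for coverings of $\mathbf R^n$ by equal balls. We borrow from that work the idea of counting over simplices spanned by the centers. The remaining factor $\ln n$ in (\ref{main}) parallels the gap between that bound and Rogers' covering density $\mathrm O(n\ln n)$ \cite{rogers}.
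\end{remark}

\begin{remark}
Suppose that \textbf{A3} is replaced by $(1-\kappa)\bar H\le H(k)\le(1+\kappa)\bar H$ with a known $\bar H>0$. The change of input $\theta\mapsto\bar H^{1/2}\theta$ restores \textbf{A3} and turns the ball in \textbf{A1} into an ellipsoid lying between two balls. Since (\ref{main}) does not involve $\sigma_0$, it still holds.
\end{remark}

The same result applies to static maps that need not be quadratic or convex.

\begin{corollary}\label{cor2}
Let \textbf{A1}--\textbf{A2} hold, and replace (\ref{map}) and \textbf{A3} by $y(k)=Q(\theta(k))$, where $Q$ is an unknown continuous function with
\begin{equation}\label{sand}
\tfrac12H_m|\theta-\theta^*|^2\le Q(\theta)-Q^*\le\tfrac12H_M|\theta-\theta^*|^2,\quad\theta\in\mathbf R^n .
\end{equation}
For $n\kappa^2\ge32$, the best deterministic decay rate satisfies (\ref{main}). Moreover, for any $n$ and $\kappa$, if a randomized algorithm satisfies (\ref{rate}) with probability at least $2/3$ for each $k$ and each such $Q$, then $1/\delta\ge n\kappa^2\beta^n/6$.
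\end{corollary}

\begin{proof}
See Appendix A3.
\end{proof}

\subsection{Examples}

\subsubsection{Grid refinement}
Suppose that one measures the output on a grid with covering radius $\eta$ in $B(0,1)$ and keeps the best point, as in \cite{mn}. The resulting error bound is $\eta\sqrt{H_M/H_m}$. By volume, this bound is below one only if the grid has at least $(H_M/H_m)^{n/2}$ points. The last two columns of Table \ref{tab1} compare this base with the optimal base $\beta$. For the range $[1,3]$, the exponential factor falls from $3^{n/2}$ to $(4/3)^{n/2}$.

\subsubsection{Constant and time-varying Hessians}
Take $n=100$ and the range $[0.8,3.2]$. If the Hessian is constant, then $(n+1)(n+2)/2=5151$ measurements identify the map exactly. If it varies, Theorem \ref{th3} shows that every deterministic algorithm has a time constant of at least $18\cdot1.25^{100}>8\cdot10^{10}$ measurements.

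\section{Conclusion}\label{sec4}

Classical ES with a small step withstands an arbitrarily time-varying Hessian only for relative variations of the order of $1/\sqrt n$. Larger variations still allow exponential convergence. For $n\kappa^2\ge32$ and an unknown extremum value, the optimal deterministic time constant is $n^2\kappa^2\beta^n$ up to logarithmic factors. Our algorithm serves to establish this rate: its constants are large, and it stores a net of up to $(54n\beta)^n$ points. We leave open the logarithmic gap, the exact polynomial factor for randomized algorithms or for known $Q^*$, and an implementation with little memory.

\section*{Appendix}

\subsection*{A1: Proof of Theorem \ref{th1}}

Let $\langle\cdot\rangle$ denote the mean over one period. Odd $T$-periodic sequences have zero mean. Also, $\langle s_is_j\rangle$ equals $1/2$ for $i=j$ and $0$ otherwise. Hence $\langle M\rangle=0$ and $\langle M|x+S|^2\rangle=2x$ for every fixed $x$.

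Fix $\sigma>0$, and let $x=\tilde\theta(jT)$ satisfy $|x|\le\sigma$. During the following period, $\tilde\theta(k)=x+\mathrm O(\varepsilon)$. Write
\[
(x+S(k))\T H(k)(x+S(k))=h(1+\xi(k))|x+S(k)|^2,\quad|\xi(k)|\le\kappa .
\]
Summing (\ref{classical}) over the period gives
\begin{equation}\label{period}
\tilde\theta(jT+T)=x+\varepsilon ThL(x+Y)+\mathrm O(\varepsilon^2),\qquad
Y=\tfrac12\langle\xi M|x+S|^2\rangle .
\end{equation}
The remainders are uniform in $j$, in $|x|\le\sigma$ and in the admissible $Q^*$ and $H(\cdot)$.

\textbf{(i)} Take $\sigma=a\sqrt n$. For a unit vector $u$, the sequence $|u\T M|\,x\T S$ is odd, and $\langle|u\T M|\rangle\le\langle(u\T M)^2\rangle^{1/2}=\sqrt2/a$. Therefore
\[
|Y|\le\frac{\kappa}{\sqrt2\,a}(|x|^2+na^2)\le\kappa\sqrt{2n}\,\sigma .
\]
For small $\varepsilon$, (\ref{period}) now yields
\[
|\tilde\theta(jT+T)|\le\sigma-\varepsilon Th|l|\big(1-\kappa\sqrt{2n}\big)\sigma+\mathrm O(\varepsilon^2)\le\sigma .
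\]
By induction, $|\tilde\theta(k)|\le\sigma+\mathrm O(\varepsilon)\le2\sigma$ for all $k$.

\textbf{(ii)} Let $a_i$ be the smallest amplitude, and take $H(k)=h(1+\kappa\operatorname{sign}s_i(k))I_n$. For every index $r$,
\[
\langle s_i^2s_r^2\rangle=\frac14+\frac14\Big\langle\cos\frac{4\pi\alpha_ik}{T}\cos\frac{4\pi\alpha_rk}{T}\Big\rangle\ge\frac14 .
\]
Since $|s_i|\ge s_i^2$, we obtain
\[
Y_i\ge\frac\kappa{a_i}\langle s_i^2|x+S|^2\rangle\ge\frac{\kappa x_i^2}{2a_i}+\frac{n\kappa a_i}4,
\qquad
x_i+Y_i\ge\frac{a_i(n\kappa^2-2)}{4\kappa}>0 .
\]
Suppose that $\varepsilon$ is small and a solution stays in $B(0,\sigma)$. By (\ref{period}), its $i$th component decreases by at least a fixed positive amount in every period. This is a contradiction.

\subsection*{A2: Proofs of Lemma \ref{lem2} and Theorem \ref{th2}}

\textbf{Proof of Lemma \ref{lem2}.} Suppose that both (a) and (b) fail. Let $r(c)$ be the least radius of a heavy ball centered at $c$. The function $r$ is 1-Lipschitz, and $r>s_0$. For $s\in[s_0,2\bar s]$, the set $\{r\le s\}$ has diameter at most $2bs$. The isodiametric inequality states that a set of diameter $d$ has volume at most $v_n(d/2)^n$ \cite{eg}. Thus
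\begin{equation}\label{iso}
\vol\{r\le s\}\le v_n(bs)^n,\quad s\in[s_0,2\bar s].
\end{equation}
Let $x$ be uniform on $F$, and let $\omega$ be independent and uniform on the unit sphere. By the definition of $r$,
\begin{equation}\label{light}
\mathbf P\{|x-c|<r(c)\}<p\quad\text{for every fixed }c .
\end{equation}
The function $t\mapsto t-r(x+t\omega)$ is continuous, nondecreasing and negative at $t=0$. Let $\tau=\tau(x,\omega)\in(0,\infty]$ be its first zero. Then, for $t\ge0$,
\begin{equation}\label{tau}
t<r(x+t\omega)\iff t<\tau .
\end{equation}
Put $s_1=1/(80\kappa)$. Steps 1 and 2 show that the event
\[
G=\{\tau\le\bar s,\ \max(1,\tau)\ge s_1\}
\]
has probability at least $1/16$.

\emph{Step 1: $\tau$ is rarely large.} Consider the mean volume of $\{c:|c-x|\le\bar s,\ |c-x|<r(c)\}$. By (\ref{tau}) and polar coordinates around $x$, it is at least $v_n\bar s^{\,n}\,\mathbf P\{\tau>\bar s\}$. By (\ref{light}) and Fubini's theorem, it is at most $pv_n(\bar s+1)^n$. Since $1+1/\bar s=1+\kappa^2/2\le\beta$,
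\[
\mathbf P\{\tau>\bar s\}\le p\beta^n\le10^{-7}.
\]

\emph{Step 2: $\tau$ is often not small.} If $\kappa\ge1/80$, the second condition in $G$ always holds. Let $\kappa<1/80$. Then $s_1\in[s_0,2\bar s]$ and $s_0\ge1/20$. As $1/n\le\kappa^2$, we have $b^2\le(1+\kappa^2)^2/(1-\kappa^2)\le1+4\kappa^2$, whence
\begin{equation}\label{s1}
(2bs_1)^2\le4s_1^2+s_0^2 .
\end{equation}
Suppose that $\mathbf P\{\tau\le s_1\}>7/8$, and let $x'$ be an independent copy of $x$. By (\ref{tau}), both $x+s_1\omega$ and $x'-s_1\omega$ belong to $\{r\le s_1\}$ with probability greater than $3/4$. Since (a) fails, the event
\[
\{|x-x'|>s_0,\ \omega\T(x-x')\ge0\}
\]
has probability at least $(1-p)/2\ge1/4$. Hence the two events intersect. This gives two points of $\{r\le s_1\}$ with squared distance greater than $s_0^2+4s_1^2$. By (\ref{s1}), (b) holds, contrary to our assumption. In both cases, $\mathbf P(G)\ge1/8-10^{-7}\ge1/16$.

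\emph{Step 3: double counting.} Define
\[
J=\mathbf E\int_{\{c:\ |c-x|<r(c)\le2\bar s\}}r(c)^{-n}\dd c .
\]
From (\ref{light}), (\ref{iso}), $b^n\le\e\beta^n$ and $\Lambda>4$, we get
\begin{align}
J&\le p\Big[\frac{\vol\{r\le2\bar s\}}{(2\bar s)^n}+n\int_{s_0}^{2\bar s}\frac{\vol\{r\le s\}}{s^{n+1}}\dd s\Big]\nonumber\\
&\le pv_nb^n(1+n\Lambda)\le4\cdot10^{-7}\,v_n/\kappa^2 .\label{Jup}
\end{align}
For a lower bound, let $(x,\omega)\in G$. The ball $B(x+\tau\omega,\tau)$ is heavy. Every point $x+z$ of $F$ in this ball satisfies
\[
|z|^2\le2\tau\omega\T z,\qquad|z|\le2\min(1,\tau).
\]
Let $t=(1-w)\tau$ with $0<w\le w_0:=1/(51200\,n\kappa^2)$. Then $t\ge\tau/2$, so $|z|/t\le4/\max(1,\tau)\le320\kappa$, and
\[
|z-t\omega|^2\le t^2+w|z|^2\le t^2(1+2/n).
\]
Together with (\ref{tau}), this gives $t<r(x+t\omega)\le t\sqrt{1+2/n}\le2\bar s$. Therefore the ray from $x$ in the direction $\omega$ contributes at least
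\[
\int_{(1-w_0)\tau}^{\tau}\frac{t^{n-1}}{r(x+t\omega)^n}\dd t\ge\frac1\e\int_{(1-w_0)\tau}^{\tau}\frac{\mathrm dt}t\ge\frac{w_0}\e .
\]
It follows that
\[
J\ge\frac{nv_nw_0}{16\e}>4.4\cdot10^{-7}\,v_n/\kappa^2,
\]
which contradicts (\ref{Jup}). The lemma is proved.

\medskip
\textbf{Proof of Theorem \ref{th2}.} Lemma \ref{lem1} is invariant under translation and scaling, so consider one stage with $\theta^*\in B(0,1)$. By volume, the initial set $F_0$ has at most $(1+2/\eta)^n\le(54n\beta)^n$ points. By maximality, it contains a point $x^*$ with $|x^*-\theta^*|\le\eta$.

The tests in step 2 satisfy the hypothesis of Lemma \ref{lem1}, because $\eta\le s/n$ gives $2\beta(s+\eta)\le2bs$. If such a test rejects $c$, then $|\theta^*-c|>s+\eta$, and so $x^*\notin B(c,s)$. Each pass through step 2 deletes at least one point, so $x^*$ is eventually deleted, necessarily in case (a). Consequently, $\mathcal L$ contains a point $c^*$ with $|c^*-\theta^*|\le s_0+\eta\le2s_0$. Step 3 never rejects $c^*$. The new estimate is therefore within
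\[
4\beta s_0+2s_0\le6\beta s_0=1/3
\]
of $\theta^*$, as required for the next stage.

Let step 2 make $m$ passes. Each removes at least the fraction $p$ of $F$, and $F$ is nonempty before the last one. Hence $(1-p)^{m-1}\#F_0\ge1$, and $m-1\le p^{-1}n\ln(54n\beta)$. Each pass either makes one test or adds one point to $\mathcal L$. Each test in step 3 removes one point of $\mathcal L$, and at least one point remains. The stage thus makes at most $m-1$ tests, that is, at most $2(m-1)\le N$ measurements.

Finally, every heavy ball meets $B(0,1)$, so all centers used lie in $B(0,1+2\bar s)$. The test inputs are convex combinations of these centers. All inputs therefore lie within $2+2\bar s\le6/\kappa^2$ of $\theta^*$. Induction over the stages gives (\ref{conv}), and $\delta^*\ge(\ln3)/N$.

\subsection*{A3: Proofs of Lemma \ref{lem3}, Theorem \ref{th3} and Corollary \ref{cor2}}

\textbf{Proof of Lemma \ref{lem3}.} Use the scale-invariant measure $\mathrm d\nu=|x|^{-n}\dd x$. The shell has measure $nv_n\ln(R_1/R_0)$. The Poisson kernel of the unit ball has integral one. Hence, for a unit vector $\omega_0$ and $0\le s<1$, the mean of $|\omega_0+s\omega|^{-n}$ over unit vectors $\omega$ is $1/(1-s^2)$. For $c\ne0$ and $0<\varrho<1$, this gives
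\begin{equation}\label{nuball}
\nu\big(B(c,\varrho|c|)\big)=nv_n\int_0^\varrho\frac{s^{n-1}}{1-s^2}\dd s\le\frac{v_n\varrho^n}{1-\varrho^2}.
\end{equation}
Taking $\varrho=1/\beta$ proves (\ref{cov1}).

Now let $n\kappa^2\ge32$. We may assume that $R_1/R_0>16/\kappa^2$, since the other case is absorbed in $C_0$. We may also assume that the centers are distinct and that every ball meets the shell. Then (\ref{D}) implies
\begin{equation}\label{centers}
R_0/2\le|c_j|\le2R_1/\kappa^2 .
\end{equation}

\emph{Step 1: simplices spanned by the centers.} Set
\[
\phi(z)=\max_j\big(2c_j\T z-\kappa^2|c_j|^2\big),\qquad
\Omega=\{x:4R_0/\kappa\le|x|\le\kappa R_1/4\}.
\]
We have $\phi(z)\le|z|^2/\kappa^2$ everywhere. The covering property says that $\phi(z)>|z|^2$ on the shell. Fix $x\in\Omega$. We claim that the concave function $g(z)=2x\T z-\phi(z)$ is at most $|x|^2$ on $\mathbf R^n$. There are three cases.

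\begin{itemize}
\item On the shell, $g(z)\le|x|^2-|z-x|^2$.
\item For $|z|=R_1$ we have $|z-x|\ge3|x|/\kappa$, and so $g(z)\le(2-\kappa^{-2})|x|^2\le g(x)$. By concavity along rays from $x$, it follows that $g(z)\le g(x)\le|x|^2$ for all $|z|>R_1$.
\item If $|z|<R_0$, write $z=tz_0$ with $|z_0|=R_0$ and $0\le t<1$. Choose $j$ with $z_0\in D(c_j)$. Then $c_j\T z\ge0$ and $|c_j|\le2R_0/\kappa^2$. Hence $g(z)\le2|x|R_0+4R_0^2/\kappa^2\le|x|^2$.
\end{itemize}

By linear programming duality, $\sup_zg(z)$ equals
\[
\psi(x)=\min\Big\{\sum_j\lambda_j\kappa^2|c_j|^2:\ \lambda_j\ge0,\ \sum_j\lambda_j=1,\ \sum_j\lambda_jc_j=x\Big\},
\]
with $\psi=\infty$ outside the convex hull $P$ of the centers. Thus $\Omega\subset P$, and $\psi(x)\le|x|^2$ on $\Omega$.

The graph of $\psi$ is the lower boundary of the convex hull of the points $(c_j,\kappa^2|c_j|^2)$. Triangulate each of its facets without adding vertices, and project to $\mathbf R^n$. This divides $P$ into $n$-simplices with disjoint interiors, whose barycentric coordinates attain the minimum in $\psi$. Denote these coordinates by $\lambda_j(x)$, with $\lambda_j(x)=0$ if $c_j$ is not a vertex of the simplex containing $x$. Define
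\[
w_j=\frac{c_j\T x}{|x|^2},\qquad q_j=\frac{\kappa^2|c_j|^2}{|x|^2},\qquad
u_j=1-2w_j+q_j=\frac{|x-c_j|^2-|c_j|^2/\beta^2}{|x|^2}.
\]
Since $\sum_j\lambda_jw_j=1$, almost everywhere on $\Omega$ we have
\begin{equation}\label{bary}
\sum_j\lambda_jq_j\le1,\qquad\sum_j\lambda_ju_j\le0 .
\end{equation}

\emph{Step 2: a weight for each ball.} Put
\[
\gamma=\frac1{\beta^2\kappa^2},\qquad\zeta=\frac{16\gamma}n,\qquad f_j=\max\{\zeta-u_j,0\}.
\]
The assumption $n\kappa^2\ge32$ gives $\zeta\le1/2$ and $2\zeta\le\gamma$. The set $\{u_j<t\}$ is empty for $t\le-\gamma$. For $-\gamma<t\le\zeta$ it is an open ball with center $c=c_j/(1-t)$ and radius $\varrho|c|$, where
\[
\varrho^2=\beta^{-2}(1+t/\gamma),\qquad1-\varrho^2=\kappa^2(1-t)\ge\kappa^2/2 .
\]
In particular, $f_j$ is Lipschitz, with compact support away from the origin. By (\ref{nuball}),
\begin{equation}\label{mass}
\int f_j\dd\nu=\int_{-\gamma}^{\zeta}\nu\{u_j<t\}\dd t
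\le\frac{2v_n}{\kappa^2\beta^n}\int_{-\infty}^{\zeta}\e^{nt/(2\gamma)}\dd t
=\frac{4\e^8\gamma v_n}{n\kappa^2\beta^n}.
\end{equation}

\emph{Step 3: integration by parts.} Let $\Delta$ be one of the simplices, with vertex $c_j$. The vector field $\lambda_jf_j|x|^{-n}(x-c_j)$ vanishes on the facet opposite to $c_j$ and is tangent to the other facets. Its divergence therefore integrates to zero over $\Delta$. For the operator $\partial=(x-c_j)\T\nabla$, direct calculation gives
\[
\partial\lambda_j=\lambda_j-1,\qquad
\partial|x|^{-n}=-n(1-w_j)|x|^{-n},\qquad
\partial u_j=2\gamma q_j+2u_jw_j .
\]
It follows that
\begin{equation}\label{parts}
\int_\Delta f_j\dd\nu=\int_\Delta\lambda_jW_j\dd\nu,\qquad W_j:=(1+nw_j)f_j+\partial f_j .
\end{equation}
Where $f_j>0$, we have $u_j=\zeta-f_j$ and $2w_j=1-\zeta+f_j+q_j\ge1/2$. Hence
\[
W_j=\big(1+(n+2)w_j\big)f_j-2\zeta w_j-2\gamma q_j
\ge\frac n4f_j-\zeta-(\zeta+2\gamma)q_j .
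\]
The last bound also holds almost everywhere on $\{f_j=0\}$, where $W_j=0$. Using $f_j\ge\zeta-u_j$ and (\ref{bary}), we obtain
\begin{equation}\label{W}
\sum_j\lambda_jW_j\ge\frac{n\zeta}4-2\zeta-2\gamma\ge\gamma\quad\text{a.e. on }\Omega .
\end{equation}

It remains to bound the contribution of $P\setminus\Omega$. The function $W_j$ is invariant under simultaneous scaling and rotation of $x$ and $c_j$. So there is $K=K(n,\kappa)$ such that $|W_j|\le K$, and $W_j=0$ unless $1/K\le|x|/|c_j|\le K$. By (\ref{centers}), the part of $P\setminus\Omega$ where some $W_j$ is nonzero lies in two shells whose $\nu$-measure is bounded in terms of $n$ and $\kappa$. On this part, $\sum_j\lambda_jW_j\ge-K$. Summing (\ref{parts}) over all simplices and their vertices, and using (\ref{W}), we arrive at
\[
\sum_j\int f_j\dd\nu\ge\int_P\sum_j\lambda_jW_j\dd\nu\ge\gamma nv_n\ln(R_1/R_0)-K',
\]
where $K'$ depends only on $n$ and $\kappa$. Together with (\ref{mass}), this proves (\ref{cov2}).

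\medskip
\textbf{Proof of Theorem \ref{th3}.} Choose $R_1\in(0,\sigma_0]$ with $h_0R_1^2/2\le Q_M^*$. For $0<|x|\le R_1$, let $Q_x(\theta)$ be the point nearest to $Q_0(\theta)$ in the interval
\[
\Big[\tfrac12H_m|\theta-x|^2-\tfrac12h_0|x|^2,\ \ \tfrac12H_M|\theta-x|^2-\tfrac12h_0|x|^2\Big].
\]
The map $Q_x$ is continuous and satisfies \textbf{A1}, \textbf{A2} and (\ref{sand}) with $\theta^*=x$ and $Q^*=-h_0|x|^2/2$. Any run of an algorithm on a map satisfying (\ref{sand}) is also a run on (\ref{map}), for an admissible sequence $H(k)$ of multiples of $I_n$.

Let a deterministic algorithm satisfy (\ref{rate}), and let $\theta^0(i)$ be its inputs on $Q_0$. Suppose that $x$ lies in none of the balls $D(\pm\theta^0(i)/\kappa)$, $0\le i<k$. By (\ref{compat}), $Q_x$ and $Q_0$ agree at these inputs. By induction, the two runs have the same first $k$ outputs, and hence the same $\hat\theta(k)$. Applying (\ref{rate}) to both runs gives $|x|\le2C\e^{-\delta k}$.

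For large $k$, at most $2k$ balls therefore cover the shell with radii $R_0=3C\e^{-\delta k}$ and $R_1$. Here $\ln(R_1/R_0)=\delta k+\mathrm O(1)$. We apply Lemma \ref{lem3}, divide by $k$ and let $k\to\infty$. This gives both bounds.

\medskip
\textbf{Proof of Corollary \ref{cor2}.} As noted above, runs on maps satisfying (\ref{sand}) are runs on (\ref{map}), so Theorem \ref{th2} applies. The proof of Theorem \ref{th3} uses only the continuous static maps $Q_0$ and $Q_x$. This gives (\ref{main}).

For a randomized algorithm, use the same random seed on $Q_0$ and on $Q_x$, with $x$ in the above shell. With probability at least $1/3$, both runs satisfy (\ref{rate}) at time $k$. In that event, $x$ lies in one of the $2k$ random balls generated by the run on $Q_0$. Integrating over $x$ with respect to $\nu$ and using (\ref{nuball}), we get $2k\ge\frac13n\kappa^2\beta^n\ln(R_1/R_0)$. Letting $k\to\infty$ completes the proof.

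\begin{thebibliography}{99}
\bibitem{kw} M. Krsti\'c and H.-H. Wang, ``Stability of extremum seeking feedback for general nonlinear dynamic systems,'' \emph{Automatica}, vol. 36, pp. 595--601, 2000.
\bibitem{ckal} J.-Y. Choi, M. Krsti\'c, K. B. Ariyur and J. S. Lee, ``Extremum seeking control for discrete-time systems,'' \emph{IEEE Trans. Autom. Control}, vol. 47, pp. 318--323, 2002.
\bibitem{zf} Y. Zhu and E. Fridman, ``Extremum seeking via a time-delay approach to averaging,'' \emph{Automatica}, vol. 135, 109965, 2022.
\bibitem{yf} X. Yang and E. Fridman, ``A robust time-delay approach to extremum seeking via ISS analysis of the averaged system,'' arXiv:2302.01732, 2023.
\bibitem{jfy} A. Jbara, E. Fridman and X. Yang, ``Extremum seeking of static maps in the presence of unknown large time-varying delays,'' arXiv:2604.04754, 2026.
\bibitem{munos} R. Munos, ``Optimistic optimization of a deterministic function without the knowledge of its smoothness,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2011.
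\bibitem{mn} S. Moran and E. Nesterova, ``Reconstruction and secrecy under approximate distance queries,'' arXiv:2511.06461, 2025.
\bibitem{sv} Y. Singer and J. Vondr\'ak, ``Information-theoretic lower bounds for convex optimization with erroneous oracles,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2015, pp. 3204--3212.
\bibitem{rl} A. Risteski and Y. Li, ``Algorithms and matching lower bounds for approximately-convex optimization,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2016, pp. 4745--4753.
\bibitem{sd} R. Suttner and S. Dashkovskiy, ``Robustness properties of a large-amplitude, high-frequency extremum seeking control scheme,'' arXiv:2009.14676, 2020.
\bibitem{la} S. H. Lim and P. Auer, ``Noisy search with comparative feedback,'' arXiv:1202.3741, 2012.
\bibitem{cfr} H. S. M. Coxeter, L. Few and C. A. Rogers, ``Covering space with equal spheres,'' \emph{Mathematika}, vol. 6, pp. 147--157, 1959.
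\bibitem{rogers} C. A. Rogers, ``A note on coverings,'' \emph{Mathematika}, vol. 4, pp. 1--6, 1957.
\bibitem{eg} L. C. Evans and R. F. Gariepy, \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992, Sec. 2.2.
\end{thebibliography}

\end{document}
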